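# Fully Dynamic $k$-Center Clustering with No Extra Outliers in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(k,z)$-center clustering, all but $z$ points of a set in a metric space must be covered by $k$ balls of minimum radius. The known fast algorithms for the fully dynamic problem in general metrics exceed the outlier budget. Chan, Lattanzi, Sozio and Wang obtain ratio $14+\epsilon$, and Biabani, Hennes, La Gordt Dillie, Monemizadeh and Schmidt obtain ratio $4+\epsilon$, both with $(1+\epsilon)z$ outliers.

We remove the extra outliers from both results without increasing either ratio. Against an adaptive adversary, we maintain a $(4+\epsilon)$-approximation with at most $z$ outliers in amortized time $\tilde O(\epsilon^{-1}k^2(z+1)\log\Delta)$, and a $(14+\epsilon)$-approximation in amortized time $\tilde O(\epsilon^{-1}(k+z)\log\Delta)$. Respecting the budget requires time $\Omega(k+z)$. Up to logarithmic factors, the first bound is therefore optimal in $z$, and the second is optimal in both $k$ and $z$. Against an oblivious adversary, we obtain ratio $2+\epsilon$ with at most $z$ outliers in time $\tilde O(\epsilon^{-1}k(z+1)\log\Delta)$.

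## 1 Introduction

Clustering summarizes a data set by a few representatives. Under the $k$-center objective, the quality of the summary is the largest distance from a point to its representative. One faulty measurement can determine this distance, so it is usual to allow $z$ points to be discarded as outliers. Charikar et al. [11] gave the first approximation algorithm for this problem. It repeatedly selects the small ball with the most uncovered points and covers a larger ball around it.

In the *fully dynamic* model, a solution must be maintained while points are inserted and deleted. Chan et al. [10] showed that in general metrics a constant approximation with at most $z$ outliers needs amortized update time $\Omega(z)$. They avoided this cost by discarding $(1+\epsilon)z$ points, and obtained ratio $14+\epsilon$. Biabani et al. [6] improved the ratio to $4+\epsilon$ under the same relaxation. A recent paper [18] removes the dependence on the spread $\Delta$, but according to its published summary it also discards more than $z$ points.

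The relaxation can matter a great deal: a single additional outlier can lower the optimal radius by an arbitrary factor. The direct way to respect the budget is to maintain a summary of about $k+z$ weighted points and rerun the algorithm of [11] after each update. This takes time at least quadratic in $k+z$. To our knowledge, it was open whether the linear lower bound can be attained.

### 1.1 Our contribution

**Theorem 1.1.** *Let $(M,d)$ be a metric space, let $\Delta$ bound the spread of the inserted points, and let $0<\epsilon\le1$. For each of the rows (i)–(iii) below, there is a randomized fully dynamic algorithm that maintains at most $k$ centers against an adaptive adversary. At each time, with high probability, its solution has the stated number of outliers and the stated ratio to the optimal $(k,z)$-center radius. The update times are expected and amortized.*

| | Ratio | Outliers (at most) | Update time |
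|---|---|---|---|
| Chan et al. [10] | $14+\epsilon$ | $(1+\epsilon)z$ | $\tilde O(\epsilon^{-3}k^2\log\Delta)$ |
| Biabani et al. [6] | $4+\epsilon$ | $(1+\epsilon)z$ | $O(\epsilon^{-3}k^6\log k\log\Delta)$ |
| **(i)** | $4+\epsilon$ | $z$ | $\tilde O(\epsilon^{-1}k^2(z+1)\log\Delta)$ |
| **(ii)** | $14+\epsilon$ | $z$ | $\tilde O(\epsilon^{-1}(k+z)\log\Delta)$ |
| **(iii)** | $4+\epsilon$ | $(1+\epsilon)z$ | $\tilde O(\epsilon^{-3}k^3\log\Delta)$ |

Rows (i) and (ii) are the main results. Row (ii) matches the $\Omega(k+z)$ lower bound of Appendix B, up to logarithmic factors, for all $k$ and $z$ and constant $\epsilon$. Row (iii) shows that the method also lowers $k^6$ to $k^3$ in the setting of [6]. Unlike the bound of [6], our bounds contain factors polylogarithmic in the number of points. We do not know whether ratio $4+\epsilon$ is possible in the time of row (ii).

As in [6], a deleted point may remain a center. Theorem C.1 treats the discrete version, in which centers must be current points. It gives ratio $2+\epsilon$ with at most $z$ outliers against an oblivious adversary.

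The main new tool is a dynamic local search. Every center has a *support* of nearby points, and different supports are far apart. When the uncovered points contain a larger support than the smallest one in use, we swap the two. Three facts make this work:

- A local optimum leaves no more outliers than an optimal solution (Lemma 3.3).
- The total number of swaps is at most the number of insertions (Lemma 3.1).
- An improving swap can be found in near-linear time, although each swap may change the uncovered set completely (Lemma 3.2).

Several surrounding ideas are borrowed. The use of a small and a large radius comes from [11]. McCutchen and Khuller [15] certify a center by $z+1$ nearby points, whereas our supports may have any size. We shrink the input with sampled levels that are rebuilt periodically. For row (i) these are adapted from the dense clusters of [6], and for row (ii) from successive sampling [16] and its dynamic versions [5, 10]. Running a linear-time dynamic algorithm on such a summary is the strategy of [4, 13] for $k$-center without outliers.

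### 1.2 Further related work

The static problem has an LP-based 2-approximation [9]. Dynamic $(3+\epsilon)$-approximations with $z$ outliers are known in metrics of bounded doubling dimension [7, 17]. Without outliers, Bateni et al. [2] obtain ratio $2+\epsilon$ in time near-linear in $k$ against an oblivious adversary, and prove an $\Omega(k)$ lower bound. Grilnberger and Skarlatos [13] obtain a constant ratio against an adaptive adversary, with worst-case update time near-linear in $k$.

### 1.3 Preliminaries

**Definition 1.2** ($(k,z)$-center clustering). Given $P\subseteq M$ and integers $k\ge1$ and $z\ge0$, choose at most $k$ centers in $M$ so as to minimize the radius within which they cover all but at most $z$ points of $P$. The optimal radius is $r_{\rm OPT}$.

We write $\mathcal B_X(c,r)=\{p\in X:d(p,c)\le r\}$ and $b=z+1$. A set is *$(j,y,\rho)$-coverable* if it has $j$ disjoint, possibly empty subsets of diameter at most $\rho$ that together miss at most $y$ of its elements. A radius $r$ is *feasible* if $P$ is $(k,z,2r)$-coverable.

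The algorithm knows bounds $d_{\min}$ and $d_{\max}$ on the distances between distinct inserted points, with $\Delta=d_{\max}/d_{\min}\ge2$. It also knows an upper bound $n\ge k+z+2$ on $|P|$. Distance evaluations and random draws take constant time.

**Fully dynamic model.** The set $P$ is empty at time $0$, and one point is inserted or deleted at each time $t\ge1$. The metric space is fixed in advance. An *adaptive* adversary may choose each update after seeing all earlier outputs. An *oblivious* adversary fixes the whole sequence beforehand. "With high probability" means with probability at least $1-n^{-a}$, for any prescribed constant $a$.

## 2 Algorithm

**Guesses for the radius.** The smallest feasible radius is at most $r_{\rm OPT}$. It is either $0$ or lies in $[d_{\min}/2,d_{\max}/2]$. Hence the set
$$\mathcal R=\{0\}\cup\{(1+\epsilon/14)^i d_{\min}/2:\ 0\le i\le\lceil\log_{1+\epsilon/14}\Delta\rceil\}$$
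always contains a feasible $r\le(1+\epsilon/14)r_{\rm OPT}$. We run one instance of the algorithm for each of these $O(\epsilon^{-1}\log\Delta)$ guesses.

Let $L=\lceil c_0\log_2(n|\mathcal R|)\rceil$ for a sufficiently large constant $c_0$. The notation $\tilde O$ hides factors polynomial in $L$.

Each instance consists of a *swap structure*, which performs the local search, and a sequence of *levels*, which keeps the input of the swap structure small.

### 2.1 Data structure and invariants

A swap structure has parameters $j\ge1$, $\rho\ge0$ and $N\ge j$. It stores a set $Q$ of at most $n$ *tokens*, each located at a point of $M$. A location holding at least one token is a *site*. There are never more than $N$ sites. The structure keeps:

1. For each site $v$, its number of tokens, the list $\Gamma(v)$ of sites within distance $\rho$ (including $v$), and the number of centers within distance $2\rho$.
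2. For each of $j$ slots, a center $c_i$ and a support $K_i\subseteq Q$. Initially the slots have no centers and empty supports.

Tokens at one site are interchangeable, so a support is stored as a list of sites with multiplicities. Let $U$ be the set of tokens at distance more than $2\rho$ from every center, and let $\mu=\min_i|K_i|$. We maintain two invariants.

- **Support invariant:** $K_i\subseteq\mathcal B_Q(c_i,\rho)$ for each slot that has a center.
- **Separation invariant:** tokens in different supports are more than $\rho$ apart.

### 2.2 Insertion and deletion

To insert a token, we increase the count of its site. If the site is new, we compare it with all sites and centers. To delete a token, we decrease the count of its site. If a support uses that site, it loses one token there. By separation, at most one support does. A site with no tokens is removed from all lists, but centers are kept. With cross-linked lists, both operations take $O(N)$ time.

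### 2.3 Clustering sub-routine

After a batch of token operations we call Repair.

**Procedure Repair.** While Search returns a site $v$, compute $K=\mathcal B_U(v,\rho)$, and then overwrite a slot having a smallest support with center $v$ and support $K$. We call this a *swap*. It takes $O(N)$ time, including the update of all counters.

Search looks for a site $v$ with $|\mathcal B_U(v,\rho)|>\mu$. This site may itself be covered, and that freedom makes the search fast. Let $u(x)$ be the number of tokens of $U$ at site $x$, and put
$$f(v)=\sum_{x\in\Gamma(v)}u(x)=|\mathcal B_U(v,\rho)|,\qquad F=\sum_xu(x)|\Gamma(x)|=\sum_vf(v).$$
To *test* $v$ is to compute $f(v)$ by scanning $\Gamma(v)$, and to return $v$ if $f(v)>\mu$.

**Procedure Search.**

1. If $U=\emptyset$, return nothing. If some site has $u(x)>\mu$, return it. Otherwise $\mu\ge1$. Compute $F$ from the first formula.
2. If $F>2N\mu$, repeat $L$ times: draw $x$ with probability $u(x)|\Gamma(x)|/F$, draw $v$ uniformly from $\Gamma(x)$, and test $v$.
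3. If $F\le2N\mu$, repeat $L$ times: test each site $x$ independently with probability $u(x)/\mu$.
4. Return nothing.

### 2.4 Leveling

Fix a guess $r$. There are two variants:

- the *accurate* variant, for row (i), with $\kappa=k$ and capture radius $4r$;
- the *fast* variant, for row (ii), with $\kappa=1$ and capture radius $2r$.

Level $i$ has an input $X_i$, where $X_1=P$. Every level except the last has a set of *anchors* and stores the points of $X_i$ within the capture radius of an anchor. The other points form $X_{i+1}$. The last level stores its whole input and is either a *base* level or an *idle* level.

**Procedure Build$(i)$.** Let $x=|X_i|$. The *period* $h$ of the level is the smallest power of two that is at least $\max\{b,x/(32\kappa)\}$. The level *expires* at the next time that is a multiple of $h$.

1. In the accurate variant, if $i=k+1$, make the level idle and stop.
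2. If $x\le32\kappa b$, make it a base level and stop.
3. Otherwise run $L$ independent trials.
   - *Accurate:* draw a uniform point $c\in X_i$. The trial succeeds if $|\mathcal B_{X_i}(c,2r)|\ge2h$.
   - *Fast:* draw $4k$ independent uniform points of $X_i$. The trial succeeds if at least half of $X_i$ is within $2r$ of the sample.
4. If some trial succeeds, take its sample as the anchors and call Build$(i+1)$. Otherwise make the level idle.

### 2.5 All aspects combined

In the accurate variant, a base level with index $i$ creates a new swap structure with $j=k-i+1$ and $\rho=2r$. Each point of the base level has a token at its own location.

In the fast variant, one swap structure with $j=k$ and $\rho=6r$ is kept throughout. A captured point has a token at an anchor that captured it. A point of a base level has a token at its own location. Points of an idle level have no tokens.

We start with an empty base level and process an update as follows.

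1. Store an inserted point in the first level that captures it, or in the last level if none does. Remove a deleted point from its level. Anchors do not change.
2. If any level expires now, take the first such level $i$, discard it and all later levels, and call Build$(i)$.
3. If there is a swap structure, apply the resulting token changes, deletions first, and call Repair.

An accurate instance *reports* its anchors, together with the centers of its swap structure if it has one, when
$$\text{the last level is a base and }|U|\le z,\quad\text{or}\quad\text{the last level is idle and has at most }z\text{ points}.$$
A fast instance reports the centers of its swap structure when the last level is a base and $|U|\le z$.

A report always has at most $k$ centers. They cover all but $z$ points within radius $4r$ in the accurate variant, and within $12r+2r=14r$ in the fast variant. The output is the report of the smallest reporting guess, or is arbitrary if no guess reports.

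## 3 Analysis

We show that every feasible guess reports with high probability, and then bound the update time.

### 3.1 Maintaining invariants

**Lemma 3.1** (Invariants and number of swaps). *Both invariants always hold, and every token of $U$ is more than $\rho$ from every support. One call of Repair makes at most $n$ swaps. The total number of swaps is at most the total number of token insertions.*

*Proof.* Token operations can only shrink supports. A token of $U$ is more than $2\rho$ from $c_i$, so by the support invariant it is more than $\rho$ from $K_i$. A new support is a subset of $U$ within distance $\rho$ of its center. Swaps therefore preserve both invariants.

The supports are disjoint, so $\Phi=\sum_i|K_i|\le|Q|\le n$. A swap increases $\Phi$ by at least one, a deletion decreases it by at most one, and an insertion leaves it unchanged. Initially $\Phi=0$. Thus the number of swaps is at most $|Q|$ plus the number of deletions, which equals the number of insertions. ∎

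**Lemma 3.2** (Finding a swap). *Search takes expected time $O(NL)$. If $U$ has a subset of diameter at most $\rho$ with more than $\mu$ tokens, Search returns a site with probability at least $1-2^{-L}$.*

*Proof.* Step 1 takes $O(N)$ time.

In step 2, each repetition takes $O(N)$ time. It tests $v$ with probability $\sum_{x\in\Gamma(v)}u(x)/F=f(v)/F$. The sites with $f(v)\le\mu$ have total probability at most $N\mu/F<1/2$.

In step 3, each repetition takes expected time
$$O\Big(N+\sum_x\frac{u(x)}{\mu}|\Gamma(x)|\Big)=O(N+F/\mu)=O(N).$$
Let $S$ be the set of sites of the assumed subset. Every $x\in S$ has $f(x)>\mu$. The probability that a repetition tests none of them is at most $\exp(-\sum_{x\in S}u(x)/\mu)<1/2$. ∎

### 3.2 Approximation guarantee

**Lemma 3.3** (No extra outliers). *Let $K_1,\dots,K_j,U\subseteq Q$ be sets such that elements of different sets are more than $\rho$ apart, and let $|K_i|\ge\mu$ for all $i$. Let $O_1,\dots,O_j\subseteq Q$ have diameter at most $\rho$ and together miss at most $y$ elements of $Q$. If $|O_i\cap U|\le\mu$ for all $i$, then $|U|\le y$.*

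*Proof.* Let $W$ consist of $U$ and exactly $\mu$ elements of each $K_i$, so that $|W|=|U|+j\mu$. Each $O_i$ meets at most one of the sets $K_1,\dots,K_j,U$. It therefore contains at most $\mu$ elements of $W$. Hence $|W|\le j\mu+y$. ∎

**Corollary 3.4.** *If $Q$ is $(j,z,\rho)$-coverable, Repair ends with $|U|\le z$ with probability at least $1-(n+1)2^{-L}$, whatever the earlier history.*

*Proof.* By Lemmas 3.1 and 3.3, whenever $|U|>z$ the hypothesis of Lemma 3.2 holds. Take a union bound over the at most $n+1$ calls of Search. ∎

### 3.3 Duration of levels and small radius guesses

A level with period $h$ is built on at most $32\kappa h$ points and sees at most $h$ updates. Its input thus always has size at most $33\kappa h$. In particular, a base level has at most $66\kappa b$ points. If Build reaches step 3, then
$$z<h<\frac{x}{16\kappa}.\tag{1}$$

Call a level *unlucky* if all its trials failed although its input was $(k,x/8,2r)$-coverable when it was built.

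**Lemma 3.5.** *Whatever the earlier history, a new level is unlucky with probability at most $2^{-L}$.*

*Proof.* Let $O_1,\dots,O_k$ witness coverability. We show that each trial succeeds with probability at least $1/2$.

In the accurate variant, the sets $O_\ell$ with fewer than $2h$ points contain fewer than $2hk<x/8$ points in total, by (1). So at least $3x/4$ points lie in sets of size at least $2h$. Drawing any of them is a success.

In the fast variant, the expected number of points in sets $O_\ell$ that contain no sample point is at most
$$\sum_\ell|O_\ell|e^{-4k|O_\ell|/x}\le k\cdot\frac{x}{4ek}=\frac{x}{4e}.$$
By Markov's inequality, this number exceeds $3x/8$ with probability less than $1/2$. Otherwise at most $3x/8+x/8=x/2$ points are farther than $2r$ from the sample. ∎

**Lemma 3.6** (Feasible guesses report). *Suppose that $r$ is feasible after the update at time $t$, and that no current level is unlucky. Then one of the following holds.*

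1. *The last level is a base, and $Q$ is $(j,z,\rho)$-coverable.*
2. *The variant is accurate, and the last level has index $k+1$ and at most $z$ points.*

*Proof.* Consider a current level that reached step 3 of Build. Fewer than $h$ of its original points have been deleted, and the others are in $P$. Its original input was therefore $(k,z+h,2r)$-coverable, and $z+h<x/8$ by (1). Since the level is not unlucky, one of its trials succeeded. So the last level is a base or, in the accurate variant, has index $k+1$.

In the fast variant, every point now has a token within distance $2r$. The tokens of a set of diameter at most $2r$ have diameter at most $6r$. Thus $Q$ is $(k,z,6r)$-coverable.

In the accurate variant, we show by induction that $X_i$ is $(k-i+1,z,2r)$-coverable. For $i=1$ this is feasibility. Let $c$ be the anchor of level $i$. The ball $\mathcal B_{X_i}(c,2r)$ still has at least $2h-h>z$ points, so it meets one of the $k-i+1$ covering sets. That set lies within $4r$ of $c$ and is disjoint from $X_{i+1}$. The other $k-i$ sets miss at most $z$ points of $X_{i+1}$. Applying the statement to the last level gives the lemma. ∎

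### 3.4 Computing update time

**Lemma 3.7.** *For one guess, the expected amortized update time is $\tilde O(k^2b)$ in the accurate variant and $\tilde O(k+z)$ in the fast variant.*

*Proof.* Consider $T$ updates. Let $H_t$ be the period of the first level that expires at time $t$, or $0$ if none does. A nonzero $H_t$ is a power of two that divides $t$ and is at most $2n$. Hence
$$\sum_{t\le T}H_t=O(T\log n).\tag{2}$$
By Lemmas 3.1 and 3.2, any $m$ token operations and $T$ calls of Repair take expected time
$$O((m+T)NL).\tag{3}$$

*Fast variant.* Suppose that level $i$ has anchors and was built on $x$ points. While it exists, $|X_{i+1}|\le x/2+h\le9x/16$. So there are $O(\log n)$ levels, and we may take $N=O(k\log n+b)$. Placing an inserted point takes $O(k\log n)$ time.

A rebuild at time $t$ involves $O(H_t)$ points, and their number halves from one level to the next. It takes $O(kLH_t)$ time and causes $O(H_t)$ token operations. By (2), $m=O(T\log n)$. The bound follows from (2) and (3).

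*Accurate variant.* We may take $N=66kb$. Placing a point takes $O(k)$ time. A rebuild processes at most $k+1$ levels of $O(kH_t)$ points each, in time $O(k^2LH_t)$. By (2), this is $\tilde O(k^2)$ per update.

Every period is a power of two that is at least $b$, so there are at most $T/b$ rebuilds. Each inserts at most $32kb$ tokens into a new swap structure. Thus $m=O(kT)$, and (3) is $O(k^2bLT)$. ∎

### 3.5 Robustness to adversarial inputs

Every trial and every search uses fresh randomness. Lemmas 3.2 and 3.5 and Corollary 3.4 hold conditionally on the entire past, and the counts of rebuilds, token operations and swaps are deterministic bounds. The analysis therefore applies even if the adversary sees all earlier random choices.

*Proof of Theorem 1.1, rows (i) and (ii).* Fix a time $t$. All current levels were built during the last $2n$ steps, and each guess builds at most $n+1$ levels per step. Take a union bound over these levels, over the calls of Repair at time $t$, and over all guesses. With probability $1-O(n^2|\mathcal R|2^{-L})$, no current level is unlucky and no call of Repair fails in the sense of Corollary 3.4.

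By Lemma 3.6, every feasible guess then reports. The smallest reporting guess is at most $(1+\epsilon/14)r_{\rm OPT}$, which gives the ratios $4+\epsilon$ and $14+\epsilon$. Multiplying the bounds of Lemma 3.7 by $|\mathcal R|$ gives the update times. ∎

Row (iii) is proved in Appendix A.

## A Missing proof of Theorem 1.1, row (iii)

If $\epsilon z<3$, row (i) already gives the bound. Otherwise let $q=\lfloor\epsilon z/3\rfloor\ge\epsilon z/6$. We use the accurate variant, but replace the swap structure by a sampled version of the greedy algorithm of [11].

Let $X$ be the input of the base level and $j$ its number of centers. Start with $U=X$ and perform $j$ rounds, stopping early if $U$ becomes empty. In round $i$:

1. Draw $\lceil2kLz/q\rceil$ independent uniform points of $U$.
2. Choose as $c_i$ the sample point for which $K_i=\mathcal B_U(c_i,2r)$ is largest.
3. Remove $\mathcal B_U(c_i,4r)$ from $U$.

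We run this procedure when the base is built and after every $q$ further updates. In between, we keep the centers and maintain the number of uncovered points in $O(k)$ time per update. The instance reports when this number is at most $z+3q\le(1+\epsilon)z$.

Suppose that the current base is $(j,z,2r)$-coverable. At the last run, $X$ was then $(j,y,2r)$-coverable with $y=z+q$. For any such $X$, fix covering sets $O_1,\dots,O_j$ before the run. In a round with $|U|>y+q$, the largest set $O_\ell\cap U$ has size at least
$$\frac{|U|-y}{k}\ge\frac{q|U|}{k(y+q)}\ge\frac{q|U|}{2kz}.$$
The sample misses it with probability at most $e^{-L}$.

Assume that no such miss occurs and that the final $U$ has more than $y+q$ points. Then every $K_i$ has size at least $\mu=\max_\ell|O_\ell\cap U|$, where $U$ is the final set. The sets $K_1,\dots,K_j,U$ are pairwise more than $2r$ apart. Lemma 3.3 gives $|U|\le y$, a contradiction. So the run leaves at most $z+2q$ points uncovered, and at most $z+3q$ are uncovered now. Lemma 3.6 and the union bound of Section 3.5, extended to the runs of the last $q$ steps, prove correctness.

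The base has $O(kz)$ points, so a run takes $O(k^3Lz^2/q)$ time. There are $O(T/q)$ runs in $T$ updates. The amortized time per guess is $\tilde O(k^3z^2/q^2)=\tilde O(\epsilon^{-2}k^3)$. ∎

## B A matching lower bound

Lower bounds of $\Omega(k)$ and $\Omega(z)$ are due to [2] and [10]. For completeness, we give the standard hidden-pair argument (see also [14]) in a form that covers every $k$ and $z$.

**Lemma B.1.** *Let $m=k+z\ge3$. An algorithm that achieves ratio less than $\Delta$ with at most $z$ outliers, with probability at least $9/10$, needs expected amortized time $\Omega(m)$.*

*Proof.* The space has $m+1$ points, all of which are inserted. A uniformly random pair is at distance $1$, and all other pairs are at distance $\Delta$. Then $r_{\rm OPT}\le1$. A correct output must cover $k+1$ points with radius less than $\Delta$. It must therefore have $k$ centers, exactly one of which is in the pair. A fixed output is correct for at most $k(z+1)\le\frac23\binom{m+1}2$ pairs.

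Fix the random bits and consider the run in which every query on distinct points is answered by $\Delta$. Cut it off after $s=\lfloor\binom{m+1}2/10\rfloor$ queries. With probability at least $1-\frac1{10}-\frac23>\frac15$, the hidden pair is not queried in this run and the output, if there is one, is wrong. The algorithm then errs or makes more than $s$ queries. So it makes more than $s$ queries with probability at least $1/10$. This is $\Omega(m^2)$ expected time for $m+1$ updates. ∎

## C How to support discrete $k$-center clustering with outliers

**Theorem C.1.** *Against an oblivious adversary, one can maintain at most $k$ centers in $P$ that, at each time and with high probability, cover all but $z$ points within radius $(2+\epsilon)r_{\rm OPT}$. The expected update time is $\tilde O(\epsilon^{-1}k(z+1)\log\Delta)$.*

We use random pivoting [1], which was applied to dynamic $k$-center in [2]. Random greedy centers were studied with outliers in [12]. A single run may respect the outlier budget only rarely. We show that rare successes have a large margin, so that these runs can be stopped early. This keeps the time linear in $z$.

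Fix $r$, and call two points *neighbors* if they are within distance $2r$. Each point is its own neighbor. On insertion, a point $v$ receives an independent rank $\pi(v)$, exponentially distributed with mean one. Only the order of the ranks is used. In a *run*, all points start alive and a clock $\theta$ increases from $0$. If $v$ is alive at $\theta=\pi(v)$, it becomes a *pivot*, and its living neighbors form its *cluster* and die. By memorylessness, each living point becomes a pivot at rate one.

A *$K$-copy* stores the first $K$ pivots, their clusters, and the *remainder* of $P$. If its $k$ largest clusters miss at most $z$ points, it reports their pivots. Let $J=\lfloor\log_2b\rfloor+1$. For each power of two $g\le b$, we keep $2JLg$ independent copies with
$$K=K_g=k+\lceil6kLb/g\rceil.$$

**Lemma C.2.** *With probability at least $1-2n^2e^{-L}$, the following holds for every $i$. If $w$ is the $i$-th pivot, its cluster has fewer than $L/\pi(w)$ points, and fewer than $iL/\pi(w)$ points are alive just before $\pi(w)$.*

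*Proof.* A living point with at least $m$ living neighbors dies at rate at least $m$. It stays in this state until $\theta=L/m$ with probability at most $e^{-L}$. A union bound over all points and all $m\le n$ gives the first claim.

Let $a_i$ be the number of points alive before the $i$-th pivot. The wait for that pivot is less than $L/a_i$, except with probability $e^{-L}$. The numbers $a_i$ decrease, so the first $i$ waits sum to less than $iL/a_i$. ∎

**Lemma C.3.** *If $r$ is feasible, some copy reports with probability at least $1-e^{-L}$.*

*Proof.* Fix $k$ covering sets, and let $Z$ be the at most $z$ points they miss. Each covering set contains at most one pivot, so at most $k$ pivots lie outside $Z$.

For neighbors $u$ and $v$, the probability that $u$ joins the cluster of $v$ is $\int_0^\infty\Pr[u,v\text{ are alive at }\theta]\,d\theta$. This is symmetric in $u$ and $v$. Every point joins exactly one cluster, so the expected size of the cluster of $v$, counted as zero for a non-pivot, is one. Thus the total size $Y$ of the clusters with pivots in $Z$ satisfies $\mathbb E[b-Y]\ge1$.

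Since $b-Y\le\sum_gg\,\mathbf 1[b-Y\ge g]$, some power of two $g\le b$ has
$$\Pr[Y+g\le b]\ge\frac1{Jg}.$$
Put $\tau=kL/g$. The number of points of $Z$ with rank below $\tau$ has mean at most $b\tau$. By a Chernoff bound, it is at most $6b\tau$, except with probability $2^{-6L}$. In that case a $K_g$-copy stores all pivots of rank below $\tau$.

By Lemma C.2, each unstored cluster then has fewer than $g/k$ points. So the clusters of the at most $k$ stored pivots outside $Z$ miss fewer than $Y+g$ points. When $Y+g\le b$, this is at most $z$. Each $K_g$-copy therefore reports with probability at least $1/(2Jg)$, and there are $2JLg$ of them. ∎

The next proof contains a weighted form of the known stability of random greedy independent sets [3, 8].

**Lemma C.4.** *A $K$-copy can be updated in expected time $\tilde O(K)$.*

*Proof.* Let $S$ and $S'$ be the stored pivots before and after an update of point $p$. We construct the new run while visiting the old clusters in order. We keep a pool, which starts as $\{p\}$ for an insertion. For a deletion, the pool starts empty and $p$ is removed from its list. The living points are always those in the pool, the unvisited old clusters and the old remainder. Let $s$ be the first unvisited old pivot, if there is one.

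1. If $s$ was deleted or has joined a new cluster, visit it and move the rest of its cluster to the pool.
2. Otherwise, if $s$ exists and precedes every pool point in rank, it is the next pivot, because no point of the unvisited clusters or the remainder precedes it. Visit it, keep what is left of its cluster, and add its neighbors from the pool.
3. Otherwise, the next pivot is not in $S$. Find it and its cluster by scanning all living points.

Stop after $K$ pivots or when no point is alive. Then move the pool and the unvisited clusters to the remainder.

There are at most $2K$ steps. Apart from $p$, every point moved to the pool or the remainder comes from the old cluster of a pivot in $S\setminus S'$, and it costs $O(K)$ time. Each scan in step 3 belongs to a pivot in $S'\setminus S$. Put $\varphi(\theta)=1+\min\{n,L/\theta\}$. If Lemma C.2 holds for both runs, the time, including the selection of the $k$ largest clusters, is
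$$O\Big(K+K\sum_{w\in S\triangle S'}\varphi(\pi(w))\Big).$$
Otherwise the time is $O(K(n+K))$, which contributes $O(K)$ to the expectation.

Let $I$ and $I'$ be the pivot sets of the two complete runs. Adding or removing one element $w$ changes the first $K$ elements of a set by at most $w$ and one element of larger rank. Since $\varphi$ is nonincreasing, the sum over $S\triangle S'$ is at most twice the sum over $I\triangle I'$.

Let $D_\theta$ be the set of points alive in exactly one run, so $|D_0|=1$. Let $e_\theta$ be the number of neighbor pairs with one point in $D_\theta$ and the other alive in both runs. Pivots in $D_\theta$ add points to $D_\theta$ at total rate $e_\theta$, and remove points at rate at least $|D_\theta|$. Pivots alive in both runs remove points at rate $e_\theta$ and add none. Hence $\frac{d}{d\theta}\mathbb E|D_\theta|\le-\mathbb E|D_\theta|$, and $\mathbb E|D_\theta|\le e^{-\theta}$.

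A point belongs to $I\triangle I'$ exactly when its rank is reached while it is in $D_\theta$. Therefore
$$\mathbb E\sum_{w\in I\triangle I'}\varphi(\pi(w))\le\int_0^\infty\varphi(\theta)e^{-\theta}\,d\theta=O(L\log n).\qquad∎$$

*Proof of Theorem C.1.* The adversary is oblivious, so the ranks are independent of the updates and Lemmas C.2–C.4 apply at every time. We output a report of the smallest reporting guess. Its centers are in $P$ and cover all but $z$ points within radius $2r$. Lemma C.3 gives the ratio. By Lemma C.4, one guess takes expected time
$$\sum_g2JLg\cdot\tilde O(k+kb/g)=\tilde O(kb)$$
per update. Multiplying by $|\mathcal R|$ completes the proof. ∎
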